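# STRONG APPROXIMATION FROM RATES OF WEAK CONVERGENCE FOR STOCHASTIC APPROXIMATION PROCESSES WITH STATIONARY NOISE

Claude

*Autonomous unpublished manuscript*

AMS subject classification: Primary 60F17; Secondary 62L20, 60G10.

Keywords and phrases: strong approximations, invariance principle in probability, Prokhorov distance, random indices.

## ABSTRACT

Frees (1983) proves weak convergence of a stochastic approximation process through random indices by first approximating its whole path by one Gaussian process. We determine which rates of weak convergence guarantee such an approximation. Suppose that strictly stationary real noise obeys Donsker's theorem with Prokhorov distance $O(p_n)$, where $p_n\downarrow0$ and $\sqrt n\,p_n$ is nondecreasing. Approximation of its sums by one Brownian motion with error $o(\sqrt n)$ is guaranteed in probability if and only if $p_n=o((\log n)^{-1/2})$, and almost surely if and only if $p_n=n^{-1/2+o(1)}$. No mixing condition is assumed. The same thresholds hold for the stochastic approximation process, under Frees's conditions on the algorithm with $\tau<1/2$, when the noise sums have second moments $O(n)$. The examples giving the lower bounds obey the random index theorem, although the approximation used to prove it does not exist.

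## §1. Introduction and Summary

Stopping rules for a stochastic approximation (SA) procedure are justified by limit theorems through random indices. Frees (1983) proved such a theorem for the algorithm

$$X_{n+1}=X_n-n^{-1}\{f(X_n)+n^{\tau-1/2}\beta_n+n^\tau\varepsilon_n\},\tag{1.1}$$

which seeks the root $\theta$ of $f$. He assumes that the sums $S_n=\varepsilon_1+\dots+\varepsilon_n$ stay within $O(n^{1/2-\epsilon})$ of a Brownian motion $\sigma B$. Following Ruppert (1982), he deduces an almost sure Gaussian approximation of the standardized iterates. His Lemma 3.3 turns this into Rényi mixing, and then into convergence through random indices.

That lemma asks only that the error of approximation tend to zero almost surely, and its proof uses only convergence in probability. The corresponding property of the noise is

$$\Delta_n(B)=n^{-1/2}\max_{i\le n}|S_i-\sigma B(i)|\to0\quad\text{for one Brownian motion }B.\tag{1.2}$$

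Weak convergence supplies a different Brownian motion for each $n$. We ask how good these must be before they can be replaced by a single one. The answer shows how far Frees's approximation theorem extends to noise that is known only through its rate of weak convergence.

For stationary noise and regular rates $p_n$, as defined in §2, there are two thresholds.

* A rate forces (1.2) in probability if and only if $p_n\sqrt{\log n}\to0$.
* A rate forces (1.2) almost surely if and only if $p_n=n^{-1/2+o(1)}$.

In particular, a stationary ergodic sequence can obey Donsker's theorem and fail (1.2) in probability. Also, couplings with error $n^{o(1)}$ and failure probability $n^{-1/2+o(1)}$ at each horizon yield (1.2) almost surely, while error $n^\epsilon$ does not suffice for any fixed $\epsilon>0$.

For i.i.d. noise with finite variance, (1.2) holds in probability (Major (1976); see also Philipp (1980)). For dependent noise, the published strong approximations known to us assume some decoupling of the past from the future. Examples are martingale or mixing conditions (Philipp and Stout (1975), Berkes and Philipp (1979)), near factorization of characteristic functions (Gouëzel (2010)), and functional dependence conditions (Berkes, Liu and Wu (2014)). Such assumptions give errors well below $\sqrt n$. Bounds on the Prokhorov distance form a separate literature; see Grama, Le Page and Peigné (2014), Antoniou and Melbourne (2019) and, for SA, Li, Liang and Zhang (2026). Our theorems say when a bound of this second kind, together with stationarity alone, gives (1.2).

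Notation is fixed in §2. The results are stated in §3 and carried over to (1.1). The examples are constructed in §4. Sufficiency of the two conditions is proved in §5 and §6.

## §2. Notation and Assumptions

Probability spaces are enlarged when necessary. Thus "every Brownian motion" covers every possible joint distribution with the noise. Let $[\cdot]$ be the integer part and $\mathcal L$ denote a law. Entropy $H$ and mutual information $I$ use natural logarithms. For a sequence $x$, put $x(s,t]=\sum_{s<i\le t}x_i$ and $(T^sx)_i=x_{i+s}$. Write $S(t)=\varepsilon(0,t]$.

Fix $\sigma>0$. Let $\pi_n$ be the infimum of the $p$ such that $P(\Delta_n(B)>p)\le p$ for some standard Brownian motion $B$, which may depend on $n$. By Strassen (1965), this is the Prokhorov distance, in the maximum norm, between the laws of $(S_i/\sqrt n)_{i\le n}$ and $(\sigma B(i)/\sqrt n)_{i\le n}$. Donsker's theorem is the statement $\pi_n\to0$.

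A *rate* is a positive sequence $p_n\downarrow0$ with $\sqrt n\,p_n$ nondecreasing. The assumptions on the noise are:

S1. $\{\varepsilon_n\}$ is strictly stationary and $\pi_n=O(p_n)$ for the rate $p_n$.

S2. $ES_n^2=O(n)$.

For the algorithm we take $0\le\tau<1/2$ and keep Frees's labels. His A4, the strong approximation, is omitted.

A1. $f(x)=G(x-\theta)+O(|x-\theta|^{1+\eta})$, where $\eta>0$ and $\gamma=G-1/2+\tau>0$.

A2. $\beta_n\to\beta$ a.s.

A3. $X_n\to\theta$ a.s.

A5. $N_n/m_n\to N$ in probability, where $m_n\to\infty$ are integers and $N$ is a positive random variable.

Put
$$W(t)=[t]^{1/2-\tau}(X_{[t]+1}-\theta)+\beta/\gamma,\qquad W_n(t)=W(nt).$$
The letter $Z$ denotes a continuous process distributed as $\sigma(2\gamma)^{-1/2}t^{-\gamma}B(t^{2\gamma})$, $t>0$. Since $Z$ has no limit at zero, weak convergence is taken in $D(0,\infty)$.

In §§4–6 we take $\sigma=1$. Let $\xi_k(x)\in C[0,1]$ be the polygonal path with value $2^{-k/2}x(2^k,2^k+i]$ at $i2^{-k}$, and let $\xi_k=\xi_k(\varepsilon)$. Independent Wiener paths $\zeta_k$ can be rescaled to $[2^k,2^{k+1}]$ and joined, after an independent piece on $[0,1]$, into a Brownian motion $B$. For $2^k<n\le2^{k+1}$ and $l\le k$,

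$$\Delta_n(B)\le2^{-l/2}\Delta_{2^{k-l}}(B)+\sum_{j=k-l}^k2^{(j-k)/2}\|\xi_j-\zeta_j\|_\infty.\tag{2.1}$$

Under S1 the sequence $\Delta_n(B)$ is tight. Hence $\|\xi_k-\zeta_k\|_\infty\to0$, in probability or almost surely, implies (1.2) in the same sense.

## §3. SA Approximation Results

**Theorem 3.1**

*Let $p_n$ be a rate. Every sequence satisfying S1 satisfies (1.2) in probability if and only if $p_n\sqrt{\log n}\to0$.*

**Theorem 3.2**

*Let $p_n$ be a rate. Every sequence satisfying S1 satisfies (1.2) almost surely if and only if $\log(\sqrt n\,p_n)/\log n\to0$.*

Both conditions remain necessary among ergodic sequences satisfying S2. To pass to the algorithm we need a pathwise form of the representation of Ruppert (1982) and Frees (1983, Lemma 3.2). Define

$$\mathcal Mx(t)=t^{-1/2}x(t)-(\gamma-\tfrac12)t^{-\gamma}\int_0^ts^{\gamma-3/2}x(s)\,ds.$$

Summation by parts gives $\mathcal MS(t)=t^{-\gamma}\sum_{k\le t}k^{\gamma-1/2}\varepsilon_k$.

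**Lemma 3.1**

*Assume A1–A3, S1 and S2. Then $W(t)=-\mathcal MS(t)+o(1)$ a.s.*

*Proof:* Stationarity, S2 and dyadic chaining give $E\max_{i\le n}S_i^2=O(n\log^2n)$. Therefore $S_n=O(n^{1/2+\epsilon})$ and $\mathcal MS(n)=O(n^\epsilon)$ a.s. for each $\epsilon>0$. With $\lambda=1/2-\tau$, put $u_{n+1}=-n^{-\lambda}\{\mathcal MS(n)+\beta/\gamma\}$. Then

$$u_{n+1}=(1-G/n)u_n-\beta n^{-1-\lambda}-n^{\tau-1}\varepsilon_n+o(n^{-1-\lambda}).$$

The difference $d_n=X_n-\theta-u_n$ tends to zero by A3. So the remainder in A1 is $o(|d_n|)+o(n^{-\lambda})$. For $\lambda<G'<G$ and large $n$,
$$|d_{n+1}|\le(1-G'/n)|d_n|+o(n^{-1-\lambda}).$$
Iteration gives $d_n=o(n^{-\lambda})$. ‡

**Theorem 3.3**

*Consider (1.1) and assume A1–A3, S1 and S2.*

*(a) There is a process $Z$ with $W(t)-Z(t)\to0$ almost surely as $t\to\infty$ if and only if (1.2) holds almost surely. The same equivalence holds in probability.*

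*(b) Under A5, $W_{N_n}\Rightarrow Z$, whatever the rate $p_n$.*

*Proof:* (a) The transformation $\mathcal M$ has the inverse
$$\mathcal M^{-1}y(t)=t^{1/2}y(t)+(\gamma-\tfrac12)\int_0^ts^{-1/2}y(s)\,ds,$$
and $\mathcal MB(t)=t^{-\gamma}\int_0^ts^{\gamma-1/2}dB(s)$. So the processes $Z$ are exactly the processes $-\sigma\mathcal MB$.

Put $x=S-\sigma B$. The two formulas show that $t^{-1/2}x(t)\to0$ if and only if $\mathcal Mx(t)\to0$, both almost surely and in $L^1$. By S2 these variables are bounded in $L^2$, so $L^1$ convergence is equivalent to convergence in probability. By Donsker's theorem, $n^{-1/2}x(n\,\cdot)$ is asymptotically equicontinuous, so its pointwise convergence in probability is uniform on $[0,1]$. Lemma 3.1 completes the proof of (a).

(b) The argument is standard; compare Eagleson (1976). Let $\varphi$ be a bounded Lipschitz functional of paths on $[0,a]$, with $a$ an integer, and put $\varphi_n=\varphi(S(n\,\cdot)/\sqrt n)-E\varphi(\sigma B)$. Since $\varphi_n\circ T-\varphi_n\to0$ in probability, every weak $L^2$ limit point $Y$ of $\varphi_n$ is shift invariant. Hence
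$$EY\varphi_n=E\Big[YK^{-1}\sum_{i<K}\varphi_n\circ T^{ian}\Big].$$
The $K$ summands are asymptotically independent and centered. Letting $n$ and then $K$ grow gives $Y=0$. This is Rényi mixing.

It follows that $(S(m_n\,\cdot)/\sqrt{m_n},N_n/m_n)\Rightarrow(\sigma B,N)$ with independent components. In $\mathcal MS(m_nt)$, the integral over $(0,\epsilon m_n)$ contributes $O(\epsilon^\gamma)$ in mean, uniformly for $t$ bounded away from zero. Lemma 3.1 therefore gives $(W_{m_n},N_n/m_n)\Rightarrow(Z,N)$. Finally, $W_{N_n}(t)=W_{m_n}(tN_n/m_n)$, and $Z(N\,\cdot)$ has the law of $Z$. ‡

Remarks: Under the assumptions of Theorem 3.3, the two thresholds thus govern approximation of the iterates by one Gaussian process. For the noise in §4, A3 holds automatically when $f$ is linear, by the proof of Lemma 3.1. With the noise of Theorem 4.1(a), convergence through random indices holds, yet no $Z$ approximates $W$ even in probability. Our positive results give error $o(1)$; we do not recover the polynomial error that Frees obtains from A4.

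## §4. Lower Bounds Via Examples

The examples are Gaussian white noise in which many Haar coefficients are replaced by entries from a common list. The repetitions are hard to see at any one horizon. Seen from the origin over many scales at once, they leave too little randomness for a Brownian path.

**Theorem 4.1**

*Let $p_n$ be a rate. In each case below there are a constant $c_0>0$ and a noise sequence satisfying S1 and S2 with the stated property.*

*(a) If $\limsup p_n\sqrt{\log n}>0$, then $\limsup P(\Delta_n(B)>c_0)\ge c_0$ for every Brownian motion $B$.*

*(b) If $\limsup\log(\sqrt n\,p_n)/\log n>0$, then $\limsup\Delta_n(B)\ge c_0$ a.s. for every Brownian motion $B$.*

*The noise is a stationary function of an i.i.d. sequence, and so is ergodic.*

We first describe the construction. Choose $c\in(0,1/3]$ and $n_1<n_2<\cdots$ with $n_l^c\le\sqrt{n_l}\,p_{n_l}$. In case (a), also require $\inf_lp_{n_l}\sqrt{\log n_l}>0$.

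At stage $l$, let $A=A_l=[c\log_2n_l]$, and let $Q$ be the least power of two with $Q\ge3n_l$. Then $3\cdot8^A\le Q\le2^{RA}$ for a constant $R$. The *levels* of the stage are the integers $j\in(A,2A]$. We give the dyadic intervals $(i2^j,(i+1)2^j]$ of these levels colors in $\{1,\dots,M\}$, periodically with period $Q$.

In case (b), all intervals in one period receive different colors.

In case (a), take $M=[A/4]$ and $w=[\log_2(A/40)]$. Two distinct intervals of levels $j\le j'\le j+2w$ must have different colors when their distance is at most $2^{j+w}$. To arrange this, color greedily on a circle of length $Q$, in order of decreasing level. Each interval conflicts with at most $\sum_{i=0}^{2w}(2^{w+1-i}+3)$ earlier ones, which is less than $M$ for large $A$.

Put $r_u=2^uQ^8$ for $u\le M$. Thin the sequence $n_l$ so that $A_1$ is large and $A_{l+1}\ge4\log_2(2r_M)$, where $r_M$ belongs to stage $l$.

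Let $g_i$, $i\in\mathbb Z$, be i.i.d. standard normal. Let $\psi$ be the increasing map that carries the standard normal law to its conditional law on $[-2,2]$. Since $|\psi(t)|\le|t|$, differentiation shows that $\psi$ is 1-Lipschitz. For an integer interval $J$ of even length, let $h_J$ equal $|J|^{-1/2}$ on its left half, $-|J|^{-1/2}$ on its right half, and zero elsewhere.

Independently at each stage, mark each integer with probability $Q^{-3}$. A mark $x$ carries the list
$$\Gamma_u(x)=\psi\big(r_u^{-1/2}g(x+r_u,x+2r_u]\big),\qquad u\le M.$$
If $x'$ is the next mark, then $x$ *owns* the intervals $J=x+(i2^j,(i+1)2^j]$ contained in $(x,x']$. Such an interval inherits the color $u(J)$ of $(i2^j,(i+1)2^j]$. The vectors $h_J$ of one stage are orthonormal. Define

$$e_j=\sum_{J\text{ of level }j}1\{|\langle g,h_J\rangle|\le2\}\,\{\Gamma_{u(J)}(x)-\langle g,h_J\rangle\}\,h_J,\qquad\varepsilon=g+\sum_je_j,$$

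where $x$ is the owner of $J$ and the last sum covers the levels of all stages. The coefficients in $e_j$ are bounded by 4, so

$$|e_j(s,t]|\le4\min(2^{j/2},n2^{-j/2})=4\sqrt n\,2^{-|j-\log_2n|/2}\qquad(0\le t-s\le n).\tag{4.1}$$

Thus the series converges, and $|S_n-g(0,n]|\le28\sqrt n$. This gives S2. The construction commutes with shifts, so $\varepsilon$ is a stationary function of an i.i.d. sequence.

Let $E_l$ be the event that stage $l$ has no mark in $[0,Q]$ and has a mark in $[-Q^4,0)$. Then $P(E_l^c)=O(Q^{-2})$.

**Lemma 4.1**

*In both cases $\pi_n=O(p_n)$.*

*Proof:* Let $n_{l-1}<n\le n_l$. In case (b), keep every level of stage $l$. In case (a), keep those with $|j-\log_2n|\le w$. Put
$$g'=g+1_{E_l}\sum_{j\text{ kept}}e_j.$$

Condition on the marks. On $E_l$, the intervals of kept levels that meet $(0,n]$ have one owner and distinct colors. They lie to the left of $Q$, whereas their list entries depend on disjoint stretches of $g$ to the right of $Q$. Replacing a standard normal variable, whenever it lies in $[-2,2]$, by an independent variable with that conditional law preserves its distribution. By orthonormality, $g'_1,\dots,g'_n$ are i.i.d. standard normal.

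On $E_l$, bound $\max_{i\le n}|S_i-g'(0,i]|$ by (4.1). Earlier stages contribute
$$O(2^{A_{l-1}})=O(\sqrt{n_{l-1}}\,p_{n_{l-1}})=O(\sqrt n\,p_n).$$
Later stages contribute $O(1)$. In case (a), the other levels of stage $l$ contribute $O(\sqrt{n/A})=O(\sqrt n\,p_{n_l})=O(\sqrt n\,p_n)$. Finally, $P(E_l^c)=O(n^{-2})=O(p_n)$. ‡

*Proof of Theorem 4.1:* Almost surely $E_l$ occurs for all large $l$. Let $x$ be the last negative mark of stage $l$. For each level $j$ of that stage, let $J_j$ be the first interval of level $j$ contained in $(0,\infty)$, and let $u_j$ be its color. Then $J_j\subset(0,2^{j+1}]$.

Let $F$ be the set of $j$ with $|\langle g,h_{J_j}\rangle|\le2$. Given the marks, these events are independent and each has probability above $0.9$. By Hoeffding's inequality and the Borel–Cantelli lemma, $|F|\ge3A/4$ for all large $l$. The levels of other stages are at distance at least $A/2$ from $j$. So orthogonality and (4.1) give

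$$\langle\varepsilon,h_{J_j}\rangle=\Gamma_{u_j}(x)+O(2^{-A/4}),\qquad j\in F.\tag{4.2}$$

Call a possible value of $((J_j,u_j)_j,F)$ with $|F|\ge3A/4$ a *pattern*. A pattern is determined by $F$ and by $x$ modulo $Q$. Hence there are at most $2^{(R+1)A}$ patterns. Define $\kappa$ by $2^{R+1}e\sqrt\kappa=1/2$.

Let $B$ be any Brownian motion, and put $z_i=B(i)-B(i-1)$. Then

$$|\langle\varepsilon-z,h_{J_j}\rangle|\le\sqrt{32}\,\Delta_{2^{j+1}}(B).\tag{4.3}$$

(a) Associate with each pattern the subspace of $\mathbb R^A$ on which coordinates $j,j'\in F$ agree whenever $u_j=u_{j'}$. Its dimension is at most $A/4+M\le A/2$. By (4.2), the vector $(\langle\varepsilon,h_{J_j}\rangle)_j$ is at distance $o(1)$ from the subspace of the true pattern.

For a fixed pattern, the squared distance of $(\langle z,h_{J_j}\rangle)_j$ from the subspace is chi-square with at least $A/2$ degrees of freedom. It is at most $\kappa^2A$ with probability at most
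$$e^A(1+2\kappa^{-2})^{-A/4}\le(e\sqrt\kappa)^A.$$
The sum over all patterns is at most $2^{-A}$. This bound involves only the law of $z$, so it holds under every coupling. By the Borel–Cantelli lemma and (4.3),
$$\liminf_lA^{-1}\sum_{A<j\le2A}\Delta_{2^{j+1}}(B)^2\ge\kappa^2/32\quad\text{a.s.}$$
Fatou's lemma gives $\limsup E\Delta_n(B)^2\ge\kappa^2/32$. Doob's inequality and the bound $28\sqrt n$ show that $E\Delta_n(B)^4$ is at most an absolute constant. The Paley–Zygmund inequality now gives (a).

(b) For a sequence $y$, define
$$\Phi_l(y)=\min_{\text{patterns}}\ \max_{j\in F}\big|\langle y,h_{J_j}\rangle-\psi\big(r_{u_j}^{-1/2}y(r_{u_j},2r_{u_j}]\big)\big|.$$
Each $\log_2r_u$ is at distance at least $A$ from every level of every stage. Thus $r_u^{-1/2}(\varepsilon-g)(r_u,2r_u]=O(2^{-A/2})$. Given the marks, moving the window by $x$ changes $r_u^{-1/2}g(r_u,2r_u]$ by a centered normal variable of variance at most $Q^{-4}$. At most $A$ colors occur in the true pattern. So (4.2) and the Borel–Cantelli lemma give $\Phi_l(\varepsilon)\to0$ a.s.

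For a fixed pattern, the variables $\langle z,h_{J_j}\rangle$ are i.i.d. standard normal and independent of the terms subtracted from them. Hence
$$P(\Phi_l(z)\le\kappa)\le2^{(R+1)A}\kappa^{3A/4}\le2^{-A},$$
and $\liminf\Phi_l(z)\ge\kappa$ a.s. By (4.3) and the Lipschitz property of $\psi$,
$$\limsup_l|\Phi_l(\varepsilon)-\Phi_l(z)|\le9\limsup_n\Delta_n(B).$$
This proves (b). ‡

Remark: Stationarity is essential for the positive results. Let $p_n$ be any rate with $\sqrt n\,p_n\to\infty$. Choose $k_1<k_1'<k_2<\cdots$ with $2^{k_l/2}\le2^{k_l'/2}p_{2^{k_l'}}$. Whenever $|\xi_{k_l}(g)(1)|\le2$, add a constant to $g$ on that block so that this value becomes $\psi(\xi_{k_l'}(g)(1))$. At horizon $n$, undoing the changes with $2^{k_l'}<n$ gives white noise, so $\pi_n=O(p_n)$. But $\xi_{k_l}(1)=\psi(\xi_{k_l'}(1))$ with probability above $0.9$, which rules out (1.2) in probability.

## §5. Approximation in Probability

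The proof moves the origin at random. This renews the path at a given scale while hardly changing it at much larger scales, and it yields a lower bound on entropy. The passage from entropy to a coupling goes back to Ornstein (1974), and the sequential construction in the next lemma is that of Marton (1986). We add a minimax step to control every coordinate.

**Lemma 5.1**

*Let $\Pi$ take finitely many values, and let $Y_1,\dots,Y_n$ take values in a set of size $e^{H_0}$. Suppose that $H(Y_F\mid\Pi)\ge(H_0-\alpha)|F|$ for every set $F$ of indices. Then there are i.i.d. uniform $Y_k'$, jointly independent of $\Pi$, with $P(Y_k\ne Y_k')\le\sqrt\alpha$ for every $k$.*

*Proof:* Take weights $w_k\ge0$ with sum one, and order the indices by decreasing weight. Let $H_0-d_k$ be the entropy of $Y_k$ given $\Pi$ and its predecessors. The first $i$ of the $d_k$ sum to at most $\alpha i$. Summation by parts gives $\sum w_kd_k\le\alpha$.

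Draw $Y_k'$ from a maximal coupling of the uniform law with the conditional law of $Y_k$ given $\Pi$ and its predecessors. These variables are i.i.d. uniform and independent of $\Pi$. By Pinsker's and Jensen's inequalities,
$$\sum w_kP(Y_k\ne Y_k')\le\sqrt\alpha.$$
The admissible joint laws form a compact convex set. The minimax theorem gives one that works for all weights. ‡

**Lemma 5.2**

*Assume S1 with $p_n\sqrt{\log n}\to0$. For each $\kappa>0$ there are independent Wiener paths $\zeta_k$ with $P(\|\xi_k-\zeta_k\|_\infty>\kappa)\le\kappa$ for all large $k$.*

*Proof:* Multiply $p_n$ by a constant so that $\pi_n<p_n$. Fix a power of two $D\ge2$, an integer $v$, and $\alpha>0$. Cut the line into $v$ cells of equal standard normal probability. For $y\in C[0,1]$, let $\Lambda(y)$ record the cells containing the $D$ numbers $\sqrt D\{y(i/D)-y((i-1)/D)\}$. Put $H_0=D\log v$.

For $2^k\ge D$, take independent $U_k$, uniform on the integers in $[2^k/D,2^{k+1}/D)$. Define labels
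$$Y_k(x)=\Lambda(\xi_k(T^{U_k}x)),\qquad Y_k=Y_k(\varepsilon).$$
The label $Y_k(x)$ uses only coordinates in $(2^k(1+1/D),2^{k+1}(1+1/D)]$. For fixed $x$, the laws of $Y_k(T^sx)$ and $Y_k(x)$ differ by at most $sD2^{-k}$ in total variation. We claim that

$$H(Y_k\mid Y_F)\to H_0\quad\text{uniformly over }F\subset(k,\infty)\text{ with }|F|\le k/\alpha.\tag{5.1}$$

Since $kp_{2^k}^2\to0$, we can choose integers $K$ and $m$, depending on $k$, with
$$K/k\to\infty,\qquad2^{m-k}/K\to\infty,\qquad p_{2^k}^2\,2^{m-k}\to0.$$
Let $g$ be the Gaussian noise supplied by S1 at horizon $2^{m+2}$. Let $s$ be independent of everything else and uniform on $\{i2^{k+2}:0\le i<K\}$. Split $F$ into $F_1=F\cap(k,m]$ and $F_2=F\cap(m,\infty)$.

By stationarity, $(Y_k,Y_{F_1},Y_{F_2})$ has the law of the same labels computed from $T^s\varepsilon$. We make two replacements.

First, replace $Y_{F_2}(T^s\varepsilon)$ by $V=Y_{F_2}(\varepsilon)$. The cost in total variation is at most $\sum_{j>m}KD2^{k+2-j}\to0$.

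Second, replace $\varepsilon$ by $g$ in the other labels. Outside an event of probability $p_{2^k}$, the normalized increments in block $j$ change by $O(p_{2^k}2^{(m-j)/2})$. A label can change only if a standard normal variable lies that close to a cell boundary. Summing over $j\ge k$ shows that this cost also tends to zero.

For a fixed shift $s$, let $\mathcal F_s$ be generated by the $U_j$ and by the $g_i$ with $i>s+2^{k+1}(1+1/D)$. The label $Y_k(T^sg)$ is uniform and independent of $\mathcal F_s$. It is measurable with respect to $\mathcal F_{s'}$ for each smaller shift $s'$. Conditional entropies of $V$ therefore telescope, giving
$$\sum_sI\big(Y_k(T^sg);V\mid\mathcal F_s\big)\le H(V)\le H_0k/\alpha.$$
Also, $Y_{F_1}(T^sg)$ is $\mathcal F_s$-measurable. For the random shift we conclude that
$$H\big(Y_k(T^sg)\mid Y_{F_1}(T^sg),V\big)\ge H_0-H_0k/(\alpha K)\to H_0.$$
By Pinsker's inequality and the two replacements, the conditional law of $Y_k$ given $Y_F$ tends to the uniform law in mean total variation. This proves (5.1).

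Choose $k_0$ so that the deficit in (5.1) is at most $\alpha$ for $k\ge k_0$. Apply the chain rule to a finite $F\subset[k_0,\infty)$, starting from its largest element. Indices $k\ge\alpha|F|$ lose at most $\alpha$ each, and there are at most $\alpha|F|$ other indices. Thus
$$H(Y_F)\ge\{H_0-\alpha(1+H_0)\}|F|.$$
Lemma 5.1 and compactness give an infinite i.i.d. uniform sequence $Y_k'$ with $P(Y_k\ne Y_k')\le\{\alpha(1+H_0)\}^{1/2}$ for $k\ge k_0$. Draw independent Wiener paths with $\Lambda(\zeta_k)=Y_k'$.

When $Y_k=Y_k'$, the paths $\xi_k(T^{U_k}\varepsilon)$ and $\zeta_k$ differ at the points $i/D$ by at most the total length of the cells recorded by $Y_k'$. This length tends to zero in probability as $v\to\infty$. The rest of $\|\xi_k-\zeta_k\|_\infty$ is bounded by a constant times the oscillations of $\zeta_k$, and of $2^{-k/2}S(2^k\,\cdot)$ on $[0,4]$, over distances $2/D$. Donsker's theorem controls these. Choose $D$ large, then $v$ large, then $\alpha$ small. ‡

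The paths in Lemma 5.2 depend on $\kappa$. The next lemma removes this dependence.

**Lemma 5.3**

*If random paths $\xi_k$ satisfy the conclusion of Lemma 5.2 for every $\kappa>0$, then there are independent Wiener paths $\zeta_k$ with $\|\xi_k-\zeta_k\|_\infty\to0$ in probability.*

*Proof:* Let $\chi$ be an isomorphism, modulo null sets, from Wiener space to fair coin tossing. Write $\chi_r$ for its first $r$ bits. By Lusin's theorem, $\chi$ and its inverse are uniformly continuous on sets of measure close to one. Hence two Wiener paths are close in probability if and only if their bit sequences are, uniformly over their joint laws.

On one space, take sequences $\zeta^r$ from Lemma 5.2 with $\kappa_r\downarrow0$ so fast that
$$P(\chi_r(\zeta_k^r)\ne\chi_r(\zeta_k^{r+1}))\le4^{-r}\quad\text{for all large }k.$$

We assign a finite string of bits to each $k$ by induction. At step $r$, strings have been fixed for $k<J_r$. For $k\ge J_r$ we have i.i.d. uniform $r$-bit strings $Y_k^r$, independent of the fixed ones, with $P(Y_k^r\ne\chi_r(\zeta_k^r))\to0$. Start with $J_1=0$ and $Y_k^1=\chi_1(\zeta_k^1)$.

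Choose $J=J_{r+1}>J_r$ so that, for $k\ge J$, the bound of Lemma 5.2 holds for $\zeta^{r+1}$ and $P(Y_k^r\ne\chi_r(\zeta_k^{r+1}))\le2\cdot4^{-r}$. Fix the strings $Y_k^r$ for $J_r\le k<J$, and let $\Pi$ collect all fixed strings. By Fano's inequality there are positive constants $\alpha_r\to0$ such that, for finite $F\subset[J,\infty)$,

$$H\big((\chi_r(\zeta_k^{r+1}))_{k\in F}\mid\Pi\big)\ge H(Y_F^r\mid\Pi)-\alpha_r|F|=(r\log2-\alpha_r)|F|.\tag{5.2}$$

The strings $\hat Y_k=\chi_{r+1}(\zeta_k^{r+1})$ are i.i.d. uniform. The numbers $d_k=I(\hat Y_k;\Pi\mid\hat Y_J,\dots,\hat Y_{k-1})$ sum to at most $H(\Pi)<\infty$. Choose $J'\ge J$ with $d_k\le\alpha_r$ for $k>J'$.

For $J\le k\le J'$, obtain $Y_k^{r+1}$ by applying Lemma 5.1 to (5.2) and appending a fresh bit. For $k>J'$, obtain it from a maximal coupling of the uniform law with the law of $\hat Y_k$ given $\Pi,\hat Y_J,\dots,\hat Y_{k-1}$. Use fresh randomness for each coupling.

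The new strings are i.i.d. uniform and independent of $\Pi$. For $k>J'$ we have $P(Y_k^{r+1}\ne\hat Y_k)\le\sqrt{d_k}\to0$, so the induction continues. For every $k\ge J$, the first $r$ bits of $Y_k^{r+1}$ agree with $\chi_r(\zeta_k^{r+1})$ except with probability $\sqrt{\alpha_r}$.

Finally, extend each fixed string by fresh bits and apply $\chi^{-1}$. This gives independent Wiener paths $\zeta_k$. Uniformly for $J_{r+1}\le k<J_{r+2}$, both $\|\zeta_k-\zeta_k^{r+1}\|_\infty$ and $\|\xi_k-\zeta_k^{r+1}\|_\infty$ tend to zero in probability as $r\to\infty$. ‡

*Proof of Theorem 3.1:* Sufficiency follows from Lemmas 5.2 and 5.3 and (2.1). Necessity is Theorem 4.1(a). ‡

## §6. Almost Sure Approximation

We must now condition on infinitely many larger scales, so the entropy bound on $V$ is lost. Instead we group the scales into long bands and blur the labels slightly. A random origin removes the dependence of one band on any small part of the next. The blurring removes the remaining dependence.

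We use the following standard property of the Hoeffding–Efron–Stein decomposition.

**Lemma 6.1** (see Mossel (2010); the last assertion is due to Witsenhausen (1975))

*Let $(Y_j,\tilde Y_j)$ be finitely many independent pairs, each with maximal correlation at most $\rho$. Every square integrable $\varphi(Y)$ is an orthogonal sum $\sum_F\varphi_F$, where $\varphi_F$ depends only on $Y_F$. The variables $E[\varphi_F\mid\tilde Y]$ are orthogonal and have norms at most $\rho^{|F|}\|\varphi_F\|_2$. In particular, $(Y,\tilde Y)$ has maximal correlation at most $\rho$.*

Consider the Haar basis of $L^2[0,1]$. A function has *generation* $i$ if its support has length $2^{-i}$. Let $\omega$ have density proportional to $\exp\{-1/(1-16t^2)\}$ on $(-1/4,1/4)$. Given $\delta>0$ and a power of two $D$, the *label* of $y\in C[0,1]$ is the vector of integers nearest to

$$(\delta2^{i/4})^{-1}\int h\,dy+\omega_h.$$

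Here $h$ runs through the first $D$ Haar functions, $i$ is its generation, and the $\omega_h$ are independent copies of $\omega$. The *blurred label* adds an independent fair bit to each coordinate.

Suppose two paths starting at zero have the same blurred label. Their coefficients of generation $i$ then differ by at most $3\delta2^{i/4}$. By the Schauder expansion, they differ at the multiples of $1/D$ by at most

$$3\delta\Big(1+\sum_{i\ge0}2^{-i/4}\Big)\le22\delta.\tag{6.1}$$

**Lemma 6.2**

*Let $\mu$ be the law of the label of a Wiener path. There are $L(\delta)<\infty$ and $\rho(\delta)<1$, not depending on $D$, such that $\sum_y\mu(y)^{1/2}\le2^{L(\delta)}$ and the label and blurred label have maximal correlation at most $\rho(\delta)$.*

*Proof:* The coordinates are independent. Let $\mu_a$ be the law of a coordinate with step $a=\delta2^{i/4}$. For $z\ne0$ we have $\mu_a(z)\le e^{-a^2z^2/32}$. Generation $i$ has at most $2^{i+1}$ members, so the product of the sums $\sum_z\mu_a(z)^{1/2}$ over all Haar functions converges.

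The law $\mu_a$ is symmetric and log-concave. The ratio $\mu_a(1)/\mu_a(0)$ is less than one, is continuous in $a$, and tends to zero as $a\to\infty$. Hence there is $q<1$ with $\mu_a(z+1)\le q\mu_a(z)$ for all $z\ge0$ and $a\ge\delta$. For any function $\varphi$ and $z\ge1$,
$$\mu_a(z)^{1/2}|\varphi(z)-\varphi(0)|\le\sum_{y=1}^zq^{(z-y)/2}\mu_a(y)^{1/2}|\varphi(y)-\varphi(y-1)|.$$
Young's inequality, applied on both sides of zero, gives
$$(1-\sqrt q)^2\operatorname{Var}\varphi(Y)\le\sum_z\min\{\mu_a(z),\mu_a(z+1)\}\{\varphi(z+1)-\varphi(z)\}^2\le4E\operatorname{Var}(\varphi(Y)\mid\tilde Y).$$
So each coordinate has squared maximal correlation at most $1-(1-\sqrt q)^2/4$. Apply Lemma 6.1. ‡

*Proof of Theorem 3.2:* Necessity is Theorem 4.1(b). For sufficiency, assume $\pi_n<p_n=n^{-1/2+o(1)}$.

*Step 1: bands and labels.* Put $k_1=4$ and $k_{b+1}=R_bk_b$. Let the integers $R_b$, with $2\le R_b\le b+1$, be nondecreasing and tend to infinity so slowly that, for large $b$,

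$$\sqrt n\,p_n\le2^{k_b/4}\quad\text{at }n=2^{k_{b+2}+2}.\tag{6.2}$$

This is possible because $\log(\sqrt n\,p_n)=o(\log n)$. Note that $k_{b+2}\le k_b^3$. Next, let $\delta_b\downarrow0$ so slowly that, for large $b$,

$$\delta_b\ge1/b,\qquad L(\delta_b)\le R_b^{1/5},\qquad\rho(\delta_b)\le2^{-R_b^{-1/5}}.\tag{6.3}$$

Band $b$ consists of the integers $j\in(k_b,k_{b+1}]$. Put $t_j=[2^j/j]$, and take independent $U_j$, uniform on the integers in $[t_j,t_{j+1})$. For $j$ in band $b$, let $Y_j(x)$ be the label of $\xi_j(T^{U_j}x)$, with $\delta=\delta_b$ and with $D$ the power of two in $(j/2,j]$. This label uses only coordinates in $(2^j+t_j,2^{j+1}+t_{j+1}]$. These ranges are disjoint.

Let $Y^b$ collect the labels $Y_j(\varepsilon)$ of band $b$. Let $\mu^b$ be their product law under Gaussian white noise. A tilde denotes blurring. Fix a last band $b^*$, and put $V_b=(\tilde Y^c)_{b<c\le b^*}$. We prove by downward induction that, for $b_0\le b\le b^*$,

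$$\mathcal L(Y^b,V_b)\le(1+2^{-k_b/30})\,\mu^b\otimes\mathcal L(V_b)+\big(\text{a measure of mass at most }2^{-k_{b+1}}\big).\tag{6.4}$$

Neither $b_0$ nor any constant below depends on $b^*$.

Fix $b$, and write $R=R_{b+1}$ and $m=k_{b+2}=Rk_{b+1}$. For probability measures, write $\nu\approx\nu'$ if each is at most $1+O(2^{-k_b/20})$ times the other, plus a measure of mass $O(2^{-m/4})$. This form of closeness is borrowed from differential privacy (Dwork et al. (2006)). It is preserved by mixtures and by applying a Markov kernel.

*Step 2: a random origin and Gaussian noise.* Let $g$ be the Gaussian noise supplied by S1 at horizon $2^{m+2}$. Put $K=2^{[m/2]}$. Let $s$ be independent of everything else and uniform on $\{i2^{k_{b+1}+2}:0\le i<K\}$. Let $Y_*^b$ and $Y_*^{b+1}$ be the labels computed from $T^sg$. Put $V=V_{b+1}$, which is still computed from $\varepsilon$ and may be empty. We claim that

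$$\mathcal L(Y^b,Y^{b+1},V)\approx\mathcal L(Y_*^b,Y_*^{b+1},V).\tag{6.5}$$

By stationarity, all labels on the left may be computed from $T^s\varepsilon$. Since $s\le2^{m/2+o(m)}$, removing the shift from the labels with $j>m$ costs at most
$$\sum_{j>m}s/(t_{j+1}-t_j)=O(2^{-m/4})$$
in total variation.

The coupling with $g$ fails with probability $O(2^{-m/4})$. When it succeeds, (6.2) shows that each number to be rounded in bands $b$ and $b+1$ changes by at most
$$8\sqrt j\,2^{k_b/4-j/2}/\delta_{b+1}\le t,\qquad t=2^{-k_b/5}.$$
At distance $a$ from the ends of its support, the logarithmic derivative of the density of $\omega$ is $O(a^{-2})$. The mass within distance $a$ of the ends is $O(e^{-1/(8a)})$. Take $a=t^{1/4}$. A translation by at most $t$ then changes the density by a factor $e^{O(\sqrt t)}$, apart from mass $O(\exp(-t^{-1/4}/8))$. There are at most $m^2\le k_b^6$ numbers to be rounded. Multiplying the factors and adding the exceptional masses proves (6.5).

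Since $Y_*^b$ has law $\mu^b$, this proves (6.4) for $b=b^*$. Now let $b<b^*$, and assume (6.4) for $b+1$.

*Step 3: dependence on few scales.* For each value $y$ of $Y_*^b$, define the signed measure
$$\nu_y(\cdot)=E\big[\{1(Y_*^b=y)-\mu^b(y)\}\,1\{(Y_*^{b+1},V)\in\cdot\}\big].$$
Let $F$ be a subset of band $b+1$. Given $g$ and a fixed shift $s$, let $a_s$ be the conditional probability that $Y_*^b=y$. Let $c_s(z)$ be the conditional probability that the labels indexed by $F$ equal $z$.

Given $(\varepsilon,g)$, the variable $V$ is independent of the shift and of the starred labels. Hence the marginal of $\nu_y$ on $V$ and the coordinates in $F$ has total variation norm at most
$$\sum_zE\Big|K^{-1}\sum_s\{a_s-\mu^b(y)\}c_s(z)\Big|.$$

For $s<s'$, the centered variable $a_s-\mu^b(y)$ uses coordinates of $g$ to the left of those used by $c_s(z)$, $a_{s'}$ and $c_{s'}(z)$. So the summands are orthogonal. Each has second moment at most $Ec_s(z)$, which is the probability of $z$ under white noise. By Lemma 6.2, the norm is at most

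$$K^{-1/2}2^{R^{1/5}|F|}\le2^{-m/4+o(m)}\qquad\text{when }|F|\le m/\sqrt R.\tag{6.6}$$

*Step 4: dependence on many scales.* Put $\lambda=\mu^{b+1}\otimes\mathcal L(V)$. By the induction hypothesis and (6.5), $\mathcal L(Y_*^{b+1},V)$ is at most $2\lambda$ plus a measure of mass $O(2^{-m/4})$. Since $|\nu_y|\le\mathcal L(Y_*^{b+1},V)$, we may write
$$\nu_y=\varphi\lambda+\nu_y',\qquad|\varphi|\le2,\qquad\|\nu_y'\|=O(2^{-m/4}).$$

Decompose $\varphi$ by Lemma 6.1 under $\lambda$, for each fixed value of $V$, with one variable for each $j$ in band $b+1$. If $|F|\le m/\sqrt R$, then (6.6) gives
$$\|\varphi_F\|_2^2\le\|E_\lambda[\varphi\mid Y_F,V]\|_2^2\le2\|E_\lambda[\varphi\mid Y_F,V]\|_1\le2^{-m/4+o(m)}.$$
There are $2^{o(m)}$ such sets, because $R\to\infty$. By (6.3), blurring multiplies the norm of every other component by at most $2^{-mR^{-7/10}}$.

Let $\tilde\nu_y$ be the image of $\nu_y$ when band $b+1$ is blurred. The image of $\varphi\lambda$ has density $E_\lambda[\varphi\mid\tilde Y,V]$ with respect to the image of $\lambda$. Consequently, for large $b$,
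$$\|\tilde\nu_y\|\le3\cdot2^{-mR^{-7/10}}.$$
We also have $\|\tilde\nu_y\|\le2\mu^b(y)$. Take the geometric mean of these two bounds and sum by Lemma 6.2:
$$\sum_y\|\tilde\nu_y\|\le\sqrt6\;2^{k_{b+1}(R^{1/5}-R^{3/10}/2)}=o(2^{-k_{b+1}}).$$
The left side is the norm of
$$\mathcal L(Y_*^b,\tilde Y_*^{b+1},V)-\mu^b\otimes\mathcal L(\tilde Y_*^{b+1},V).$$
Use (6.5) to remove the stars from both terms. Since $2^{-m/4}=o(2^{-k_{b+1}})$, we obtain (6.4) for $b$, provided $b_0$ is large. The induction is complete.

*Step 5: the coupling.* Blur band $b$ in (6.4) and let $b^*\to\infty$. The conditional law of $\tilde Y^b$ given $(\tilde Y^c)_{c>b}$ is then within $O(2^{-k_b/30})$ of $\tilde\mu^b$ in mean total variation. Using fresh randomness for each $b$, draw $\hat Y^b$ from a maximal coupling of these two laws.

The variable $\hat Y^b$ has law $\tilde\mu^b$ and is independent of all later blurred bands and later randomizations. Hence the $\hat Y^b$ are mutually independent. By the Borel–Cantelli lemma, $\hat Y^b=\tilde Y^b$ for all large $b$, almost surely.

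Draw independent Wiener paths $\zeta_j$ from their conditional laws given that their blurred labels are the components of the $\hat Y^b$. By (6.1), for large $b$ and $j$ in band $b$, the paths $\zeta_j$ and $\xi_j(T^{U_j}\varepsilon)$ differ by at most $22\delta_b$ on a grid of mesh at most $2/j$.

Finally, $U_j\le2^{j+1}/j$. Consider the oscillations over distances $2/j$ of $\zeta_j$, and of $2^{-j/2}S(2^j\,\cdot)$ on $[0,4]$. By S1, they exceed $j^{-1/4}$ with probability $O(je^{-c'\sqrt j}+p_{2^j})$ for some $c'>0$. This is summable. Therefore $\|\xi_j-\zeta_j\|_\infty\to0$ a.s., and (2.1) completes the proof. ‡
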